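# Beyond Perturb-and-Project: Minimax-Optimal Differentially Private Release of Similarity Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering, de-duplication and auditing pipelines use the cosine Gram matrix of $n$ unit-norm embeddings in $\mathbb R^d$. The best known guarantees for releasing this matrix under differential privacy (DP) are upper bounds for Gaussian perturbation followed by projection. We determine the minimax squared Frobenius risk over all mechanisms. Under record-level replacement, with $r=\min\{n,d\}$, it is
$$\Theta\Big(n^2\,\frac{e^{-2\varepsilon/(r+1)}}{\min\{r,1+\varepsilon\}}\Big)$$
for all $\varepsilon>0$ and $\delta\le1/2$, and pure DP attains it. For $1\ll\varepsilon\ll n$, $\varepsilon=O(d)$ and $\delta\to0$ we also find the exact constant. In high dimension the risk is $(\kappa+o(1))n^2/\varepsilon$ with $\kappa=0.3069\ldots$, and every post-processing of the Gaussian mechanism is worse by a factor $\Omega(\sqrt\varepsilon)$. Under output-space adjacency we give matching bounds for pure and approximate DP.

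## 1 Introduction

Many analyses of an embedded collection need only its pairwise similarities $S=EE^\top$. Each row of $S$ describes one record, so publishing $S$ calls for a privacy mechanism.

The standard approach adds Gaussian noise to $S$ and projects onto the valid Gram matrices. Write $L=\log(2/\delta)$. When adjacent Gram matrices are within Frobenius distance $\Delta$, Cohen-Addad et al. [2] bound the risk of this method by $O(n^{3/2}\Delta\sqrt L/\varepsilon)$. For ScoreShield, Razeghi and Rahimi [1] obtain $O(n^2\sqrt L/\varepsilon)$ under record-level replacement, along with rank-dependent bounds that assume "local Gram-smoothness". They leave minimax optimality open. We answer that question for both adjacency relations.

**Main Contributions.**

1. **The Record-Level Minimax Rate:** Theorem 3.2 gives the rate for all $n,d\ge2$ and $\varepsilon>0$. It removes the factor $\sqrt L$ from the bound in [1], needs only $\delta=0$, and decays exponentially once $\varepsilon$ exceeds $r$.
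2. **The Exact Constant:** Theorem 3.3 identifies the limit of the normalized risk as a function of $\varepsilon/d$. A two-round locally private protocol attains it, so a trusted curator gains nothing to first order.
3. **A Separation from Gaussian Perturbation:** For $1\le\varepsilon\le r$, the Gaussian mechanism has risk $\Omega(n^2/\sqrt\varepsilon)$ after any post-processing, whereas the optimum is $\Theta(n^2/\varepsilon)$ (Corollary 3.4).
4. **The Output-Space Minimax Rate:** Theorem 3.5 determines when the bound of [2] is optimal and improves it otherwise. Its proof also removes the smoothness assumption of [1].

**Positioning.** For $\varepsilon=O(1)$, Theorem 3.2 shows that no record-level mechanism beats the data-independent output $I_n$ by more than a constant factor in the worst case. The informative regime is large $\varepsilon$, and the experiments in [1] go up to $\varepsilon=100$. The classical Gaussian calibration used in [1] fails for sufficiently large $\varepsilon$; see [3] and inequality (5) below. Corollary 3.4 therefore compares against every valid calibration.

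**Notation.** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between lines, and $C_\eta$ depends only on $\eta$. The symbol $\asymp$ means equality up to absolute constant factors.

**Related Work.** Kenthapadi et al. [4] combine random projection with noise on each vector. Our first mechanism follows that plan, using the spherical-cap randomizer of Bhowmick et al. [5]. For $n=2$ its rate is the scalar rate $e^{-2\varepsilon/3}$ of Geng and Viswanath [6]. Our second mechanism uses a Gaussian form of the half-space randomizer of [7], classical reverse water-filling, and likelihood truncation in the spirit of [8]. Anisotropic local noise, with a publicly supplied shape, also appears in [9].

*Rate-distortion:* The function $\Gamma$ below is due to Ordentlich and Polyanskiy [10], who show that it is the distortion-rate function for multiplying two separately quantized Gaussian matrices. Our lower bound must handle a curator who encodes all rows jointly, and our upper bound must handle arbitrary spectra with a budget for each record. Mao and Zhang [11] bound the rate-distortion function of a Wishart matrix from below, up to constants. Lemma C.3 is a sharp form of such a bound at low rank. Bounds on mutual information from DP, such as Lemma C.2, are known; see [12].

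*Output-space adjacency:* Cohen-Addad et al. [2] suggest that their bound may be optimal. Wei et al. [13] prove asymptotic optimality of Gaussian noise among additive mechanisms. Our lower bound covers all mechanisms. It combines the inner-product tracing attack [14] with group privacy, as in Steinke and Ullman [15]. It hides a rectangular matrix in an off-diagonal block, as [16] does for pure-DP covariance release. The low-rank projection estimate (4) is of a kind familiar from density-matrix estimation [17].

## 2 Preliminaries

The two lemmas of this section are proved in Appendix A.

**Setup.** Throughout, $n,d\ge2$ and $r=\min\{n,d\}$. The input $E\in\mathbb R^{n\times d}$ has unit rows $e_1,\dots,e_n$. Its Gram matrix $S=EE^\top$ lies in $\mathcal C_{\rm coll}=\{A\succeq0:\operatorname{diag}A=\mathbf 1\}$.

**Differential Privacy.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
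$$\Pr[\mathcal M(E)\in T]\le e^\varepsilon\Pr[\mathcal M(E')\in T]+\delta$$
for all events $T$ and all adjacent $E,E'$. We use the two relations of [1].

- **(R)** Record-level: $E$ and $E'$ differ in one row.
- **(O)** Output-space: $\|EE^\top-E'E'^\top\|_F\le\Delta$.

**Geometry.**

**Lemma 2.1 (Normalized Random Projection).** *Let $\Pi\in\mathbb R^{k\times d}$ have independent $\mathcal N(0,1/k)$ entries, and put $x_i=\Pi e_i/\|\Pi e_i\|$. Then $\mathbb E(\langle x_i,x_j\rangle-S_{ij})^2\le12/k$.*

Let $\phi(t)=1-(1-e^{-2t})^2$, and let $t_*=0.6282\ldots$ be the positive root of $e^{2t}=1+4t$. Define
$$\kappa=\min_{t>0}\frac{t}{4(1-e^{-2t})^2}=0.3069\ldots,\qquad
\Gamma(t)=\begin{cases}1-t/(4\kappa),&0\le t\le t_*,\\ \phi(t),&t\ge t_*,\end{cases}$$
and $\Psi(\rho)=\sup_{t\ge\rho}t\,\Gamma(t)$.

**Lemma 2.2 (Shape of $\Gamma$ and $\Psi$).** *The function $\Gamma$ is convex, continuously differentiable and strictly decreasing. Moreover $\Gamma\le\phi$, $e^{-2t_*}<1/2$ and $\phi(t_*)<1/2$. We have $\Psi(\rho)=\kappa$ for $\rho\le2\kappa$, and $\Psi(\rho)=\rho\Gamma(\rho)$ for $\rho\ge2\kappa$.*

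**Design Objective.** We study
$$\mathcal R=\inf_{\mathcal M}\ \sup_E\ \mathbb E\|\mathcal M(E)-EE^\top\|_F^2,$$
where $\mathcal M$ ranges over all $(\varepsilon,\delta)$-DP mechanisms. We write $\mathcal R_{\mathsf R}$ or $\mathcal R_{\mathsf O}$ according to the adjacency. Projection onto $\mathcal C_{\rm coll}$ preserves privacy and cannot increase the error, so requiring a feasible output does not change $\mathcal R$.

**Threat Model.** There is one release. The adversary may have any side information and unlimited computation. The lower bounds also allow the curator unlimited computation.

## 3 Minimax Release Framework

### 3.1 Similarity Score Matrix Release Under Record-Level Adjacency

**Operational Scenario.** Each embedding belongs to one person and may be replaced by any unit vector.

**Sensitivity.** Negating one of $n$ identical rows moves $S$ by $\sqrt{8(n-1)}$ in Frobenius norm. Isotropic noise must cover this distance in all $n^2$ directions. We instead randomize a low-dimensional description of each record.

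**DP Mechanism.** The first mechanism works for all parameters.

> **Algorithm 1 (Cap Release).**
> 1. If $\varepsilon<3\log4$, return $I_n$. Otherwise put $k=\min\{r,\lfloor\varepsilon/\log4\rfloor-1\}$ and $h=4e^{-\varepsilon/(k+1)}\le1$.
> 2. Form unit vectors $x_i\in\mathbb R^k$. If $k<r$, use Lemma 2.1. If $k=d$, take $x_i=e_i$. If $k=n<d$, take the rows of $S^{1/2}O$, where $O$ is a secret Haar orthogonal matrix.
> 3. Independently for each $i$, draw $y_i$ uniformly from the unit sphere with probability $h^2/k$. Otherwise draw it uniformly from the spherical cap $\{y:\|y-x_i\|\le h\}$.
> 4. Let $\alpha=\mathbb E\langle x_i,y_i\rangle$, which depends only on $k,h$. Form the matrix with unit diagonal and off-diagonal entries $\langle y_i,y_j\rangle/\alpha^2$. Return its projection onto $\mathcal C_{\rm coll}$.

The second mechanism first learns the spectrum of the collection and then divides the budget among its eigendirections. It has a parameter $\eta\in(0,1/10)$. We assume $\varepsilon\ge1/\eta$ and $e^{\eta\varepsilon}\ge2\varepsilon^2$.

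> **Algorithm 2 (Water-Filling Release).**
> 1. Put $k=\min\{d,\lceil\varepsilon/\eta\rceil\}$. If $k<d$, form $x_i$ by Lemma 2.1 with a public $\Pi$. Otherwise take $x_i=e_i$.
> 2. *First round.* Record $i$ publishes $2\lfloor\eta\varepsilon\rfloor$ independent copies of $3\sqrt{\pi/2}\,\beta g$. Here $g\sim\mathcal N(0,I_k)$, and $\beta\in\{\pm1\}$ equals $\operatorname{sign}\langle g,x_i\rangle$ with probability $2/3$. Let $w_i,w_i'$ be the averages of the two halves of these copies.
> 3. Project $\frac1n\sum_iw_iw_i'^\top$ onto the trace-one PSD matrices to get $\widetilde\Sigma$. Put $\Lambda=\widetilde\Sigma+\frac\eta kI_k$, and use an orthonormal basis in which $\Lambda=\operatorname{diag}(\lambda_j)$.
> 4. Take rates $t_j$ from Lemma C.1, with weights $\lambda_j/(1+\eta)$ and budget $b=(1-4\eta)\varepsilon$. Put $a_j=1-e^{-2t_j}$, $A=\operatorname{diag}(a_j)$ and $N=\Lambda A(I-A)$. Let $Q$ be the uniform mixture of the laws $Q_\theta=\mathcal N(0,\theta\Lambda A)$ over $\theta\in\{\eta,2\eta,\dots,T\eta\}$, where $T=\lceil2\eta^{-4}\rceil$.
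> 5. *Second round.* Let $\theta_i$ be the least positive integer multiple of $\eta$ with $x_i^\top A\Lambda^{-1}x_i\le\theta_i(\operatorname{tr}A+\eta\varepsilon)$. Record $i$ draws $y_i$ from $P_i=\mathcal N(Ax_i,\theta_iN)$. It replaces $y_i$ by a fresh sample from $Q$ if $\frac{dP_i}{dQ}(y_i)>e^{(1-3\eta)\varepsilon}$, or if an independent event of probability $\varepsilon^{-2}$ occurs. It publishes the result.
> 6. Form the inner products of the second-round messages, clip them to $[-1,1]$, and set the diagonal to one. Return the projection onto $\mathcal C_{\rm coll}$.

The laws $P_i$ and $Q$ are supported on the coordinates with $a_j>0$, and densities are taken on that subspace.

**Theorem 3.1 (Privacy Guarantee).** *Both algorithms are $(\varepsilon,0)$-DP under (R). For Algorithm 2 this holds for the entire transcript.*

*Proof.* See Appendix B.1. ∎

**Risk Scaling: Gaussian Perturbation vs. Optimal Mechanisms.**

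**Theorem 3.2 (Minimax Rate Under Record-Level Adjacency).** *For all $\varepsilon>0$ and $0\le\delta\le1/2$,*
$$\boxed{\ \mathcal R_{\mathsf R}\asymp n^2\,\frac{e^{-2\varepsilon/(r+1)}}{\min\{r,\,1+\varepsilon\}}.\ }$$
*Algorithm 1 attains the upper bound.*

*Proof.* See Appendices B.2 and B.3. ∎

**Theorem 3.3 (Exact Asymptotic Risk).** *Along any sequence with $\varepsilon\to\infty$, $\varepsilon/n\to0$, $\delta\to0$ and $\varepsilon/d\to\rho\in[0,\infty)$,*
$$\boxed{\ \mathcal R_{\mathsf R}=(\Psi(\rho)+o(1))\,\frac{n^2}{\varepsilon}.\ }$$
*In particular, the constant is $\kappa$ when $d\ge1.63\,\varepsilon$. Algorithm 2 attains the limit when $\eta\to0$ sufficiently slowly.*

*Proof.* See Appendix C. ∎

**Corollary 3.4 (Suboptimality of Gaussian Perturbation).** *Let $n\ge5000$ and $\delta\le1/4$. Let $W$ have independent $\mathcal N(0,\sigma^2)$ entries, and suppose that $S+W$ is $(\varepsilon,\delta)$-DP under (R). Then every post-processing of $S+W$ has worst-case risk at least*
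$$c\,n^2\min\Big\{\frac1{\sqrt{1+\varepsilon}},\ \frac r{1+\varepsilon}\Big\}.$$

*Proof.* See Appendix D.3. ∎

This applies both to the exact projection and to the alternating-projection solver of [1].

### 3.2 Similarity Score Matrix Release Under Output-Space Adjacency

**Operational Scenario.** The curator hides every change of $S$ of Frobenius norm at most $\Delta$. The sensitivity is then $\Delta$.

**DP Mechanism.** Depending on the public parameters, we return $I_n$, run perturb-and-project [1, 2], or run the exponential mechanism [18] on a net of low-rank matrices. Appendix D.1 gives the details.

**Risk Scaling.**

**Theorem 3.5 (Minimax Rate Under Output-Space Adjacency).** *Let $n\ge5000$, $\Delta>0$, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon^2/100$. Put $s=\Delta/\varepsilon$ and $L=\log(2/\delta)$, with $L=\infty$ if $\delta=0$. Then*
$$\boxed{\ \mathcal R_{\mathsf O}\asymp\min\big\{n^2,\ \ n^{3/2}s\sqrt L,\ \ nrs^2L,\ \ n^2s^{2/3},\ \ n^2r^2s^2\big\}.\ }$$
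*Perturb-and-project achieves the second and third terms, with no smoothness assumption. Pure DP achieves the other three.*

*Proof.* See Appendices D.1 and D.2. ∎

## 4 Conclusion

The two adjacency relations call for different mechanisms. Under output-space adjacency, in the range of Theorem 3.5, perturb-and-project is rate-optimal unless a pure-DP mechanism does better. Under record-level adjacency it is suboptimal for large $\varepsilon$. There the optimum comes from randomizing records, and its constant is determined by the distortion-rate function for inner products.

## 5 Limitations and Future Works

The results concern worst-case Frobenius risk for one release, and we report no experiments. Theorem 3.3 is asymptotic, and the overhead of Algorithm 2 is not tuned for practical budgets. We do not determine the exact constant when $\varepsilon$ is comparable to $n$, or under (O). The net mechanism in Theorem 3.5 is not computationally efficient.

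## Appendix A: Extended Preliminaries

We use Bartlett's decomposition: if $G\in\mathbb R^{\nu\times m}$ is standard Gaussian and $m\le\nu$, then $\det(G^\top G)$ is distributed as a product of independent variables $\chi^2_\nu,\dots,\chi^2_{\nu-m+1}$. We also use the standard bound $\mathbb E\|G\|_{\rm op}^4\le C\nu^2$.

*Proof of Lemma 2.1.* Put $z_i=\Pi e_i$. Then $\langle z_i,z_j\rangle$ has mean $S_{ij}$ and variance $(1+S_{ij}^2)/k\le2/k$. Also
$$|\langle x_i,x_j\rangle-\langle z_i,z_j\rangle|\le\big|1-\|z_i\|\|z_j\|\big|\le\max_{l\in\{i,j\}}\big|1-\|z_l\|^2\big|.$$
The right side has second moment at most $4/k$, and $(\sqrt2+2)^2<12$. ∎

*Proof of Lemma 2.2.* The function $(1-e^{-2t})^2/t$ tends to zero at $0$ and $\infty$, and its only stationary point is $t_*$. Hence $\phi(t)\ge1-t/(4\kappa)$, with tangency at $t_*$. Since $e^{1.24}<3.48$, we have $t_*>0.62$. Therefore $e^{-2t_*}=1/(1+4t_*)<0.29$ and $\phi(t_*)<1/2$.

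With $u=e^{-2t}$ we have $\phi'=-4u(1-u)$ and $\phi''=8u(1-2u)$. So $\phi$ is convex on $[t_*,\infty)$, which gives the claims about $\Gamma$.

The inequality $\phi(t_*)<1/2$ says that $2\kappa<t_*$. On $[0,t_*]$, the function $t\Gamma(t)=t-t^2/(4\kappa)$ peaks at $2\kappa$ with value $\kappa$. For $t\ge t_*$ its derivative is $u[1-(4t-1)(1-u)]$. The bracket is negative at $t_*$ and decreases thereafter. ∎

## Appendix B: Supplementary Details for Record-Level Adjacency: Privacy and Rate

### B.1 Privacy Guarantee

*Algorithm 1.* A cap of radius $h\le 2$ on the unit sphere of $\mathbb R^k$ has normalized measure $\omega\ge\frac12(h/2)^{k-1}$ [19, Lemma 2.3]. For every $x_i$, the density of $y_i$ with respect to the uniform law lies in $[h^2/k,\,1/\omega]$. Likelihood ratios are therefore at most
$$k2^kh^{-(k+1)}\le(4/h)^{k+1}=e^\varepsilon.$$
In the first two cases of Step 2, changing $e_i$ changes only $x_i$, and we are done.

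Suppose $k=n<d$, and let $E,E'$ differ in row $i$. Embed the span $U$ of their common rows isometrically in $\mathbb R^{n-1}$. Map each row $e$ to $(P_Ue,\|P_{U^\perp}e\|)\in\mathbb R^n$, where $P_U$ denotes orthogonal projection. This gives square matrices $F,F'$ that differ only in row $i$, with $FF^\top=S$ and $F'F'^\top=S'$. By polar decomposition, $S^{1/2}O$ has the law of $FO$, and $S'^{1/2}O$ has the law of $F'O$. The claim follows by conditioning on $O$ in this coupling.

*Algorithm 2.* The density of $\beta g$ with respect to $\mathcal N(0,I_k)$ takes the values $2/3$ and $4/3$. So the first round costs at most $2\eta\varepsilon\log2\le2\eta\varepsilon$.

The first-round transcript determines $Q$. Given that transcript, the density of a second-round message with respect to $Q$ lies in $[\varepsilon^{-2},\,e^{(1-3\eta)\varepsilon}+1]$. Its likelihood ratios are at most $2\varepsilon^2e^{(1-3\eta)\varepsilon}\le e^{(1-2\eta)\varepsilon}$. In the density of the full transcript, only the factors for record $i$'s messages depend on $e_i$. This proves Theorem 3.1. ∎

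### B.2 Upper Bound in Theorem 3.2

Condition on the $x_i$ and drop the index. Put $u=1-\langle x,y\rangle$ and $p=h^2/k\le1/2$. On the cap, $u\le h^2/2$. Hence $\alpha\ge(1-p)/2\ge1/4$ and $\mathbb Eu\le h^2$.

By symmetry, $\mathbb Ey=\alpha x$. The covariance of $y$ has eigenvalue $\operatorname{Var}u$ along $x$. On $x^\perp$ it has the single eigenvalue $\mathbb E[u(2-u)]/(k-1)\le4h^2/k$.

On the cap, $u$ has density proportional to $(u(2-u))^{(k-3)/2}$ on $[0,h^2/2]$. For $k\ge4$ its logarithmic derivative is at least $(k-3)/(3u)\ge k/(6h^2)$. So $h^2/2-u$ is stochastically dominated by an exponential variable of mean $6h^2/k$, and its second moment is at most $72h^4/k^2$. The same bound is trivial for $k\le3$. Consequently
$$\operatorname{Var}u\le4p+72h^4/k^2,\qquad \operatorname{Cov}(y/\alpha)\preceq vI_k\quad\text{with } v=Ch^2/k.$$
For $i\ne j$, independence gives
$$\mathbb E\big(\langle y_i,y_j\rangle/\alpha^2-\langle x_i,x_j\rangle\big)^2\le2v+kv^2\le Ch^2/k.$$

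If $k=r$, the risk is at most $Cn^2e^{-2\varepsilon/(r+1)}/r$, as required. In all other cases $\varepsilon<(r+1)\log4$, so the claimed rate is at least $n^2/(16(1+\varepsilon))$. If $\varepsilon<3\log4$, the output $I_n$ achieves this order. Otherwise $k\asymp1+\varepsilon$, and Lemma 2.1 gives total risk at most $Cn^2/k$. ∎

### B.3 Lower Bound in Theorem 3.2

**Lemma B.1 (One-Record Bound).** *Let $m\ge1$ and $\ell>0$. Suppose that $\Pr[\|f(X)-z\|\le t]\le(t/\ell)^m$ for all $z$ and all $t>0$. Let $Y$ be produced from $X$ by a channel that is $(\varepsilon,1/2)$-DP between any two inputs. Then*
$$\mathbb E\|Y-f(X)\|^2\ge2^{-11}\ell^2e^{-2\varepsilon/(m+2)}.$$

*Proof.* Take any $t>0$ with $t^2>8\,\mathbb E\|Y-f(X)\|^2$. It suffices to show $t\ge\ell e^{-\varepsilon/(m+2)}/16$, so assume $t<\ell/16$.

Let $(X',Y')$ be an independent copy of $(X,Y)$. With probability at least $3/4$, both $\|Y-f(X)\|\le t$ and $\|f(X)-f(X')\|>\ell/8$. Applying DP conditionally on $(X,X')$ gives
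$$\Pr\big[\|Y'-f(X)\|\le t,\ \|f(X)-f(X')\|>\ell/8\big]\ge e^{-\varepsilon}/4.$$
This event forces $\|Y'-f(X')\|>\ell/16$, which has probability at most $32t^2/\ell^2$. Given $(X',Y')$, the condition $\|Y'-f(X)\|\le t$ has probability at most $(t/\ell)^m$. Thus $32(t/\ell)^{m+2}\ge e^{-\varepsilon}/4$, which implies the claim. ∎

Fix $2\le k\le r$ and put $m=k-1$. Draw the rows independently and uniformly from the unit sphere of $\mathbb R^k\subseteq\mathbb R^d$. Condition on the matrix $B\in\mathbb R^{(n-1)\times k}$ of all rows other than $i$. The off-diagonal part of row $i$ of $S$ is $Be_i$.

*Small balls.* Let $\sigma_1\ge\dots\ge\sigma_k\ge0$ be the singular values of $B$. Let $u_1,\dots,u_k$ be the coordinates of $e_i$ in a corresponding right singular basis. The density of $(u_1,\dots,u_m)$ on the unit ball is proportional to $1/|u_k|$. It therefore equals $\beta/(v_m|u_k|)$, where $v_m$ is the volume of that ball and $\beta=\mathbb E|u_k|\ge\sqrt{2/(\pi k)}$.

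Since $\mathbb Eu_k^2=1/k$, the Paley–Zygmund inequality gives $\Pr[|u_k|\ge\beta/2]\ge1/(2\pi)$. Conditionally on this event, the density is at most $4\pi/v_m$. The condition $\|Be_i-z\|\le t$ confines $(u_1,\dots,u_m)$ to an ellipsoid of volume at most $v_mt^m/\prod_{j\le m}\sigma_j$. So Lemma B.1 applies to the conditional law, with
$$\ell=\frac1{4\pi}\Big(\prod_{j\le m}\sigma_j\Big)^{1/m}.$$

*The size of $\ell$.* Let $B_0$ consist of the first $m$ columns of $B$. Interlacing gives $\prod_{j\le m}\sigma_j^2\ge\det(B_0^\top B_0)$. Multiplying the rows of $B_0$ by independent $\chi_k$ variables produces a standard Gaussian matrix $G$ of size $(n-1)\times m$. Concavity of $\det^{1/m}$ on PSD matrices yields
$$k\,\mathbb E\det(B_0^\top B_0)^{1/m}\ge\mathbb E\det(G^\top G)^{1/m}\ge\frac14\Big(\prod_{j=1}^m(n-j)\Big)^{1/m}\ge\frac{n-1}{4e}.$$
The middle step uses Bartlett's decomposition, Jensen's inequality, and $\mathbb E\log(\chi_\nu^2/\nu)\ge\mathbb E\log\chi_1^2>-\log4$.

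Thus $\mathbb E\ell^2\ge cn/k$. Summing over rows gives
$$\mathcal R_{\mathsf R}\ge c\,n^2e^{-2\varepsilon/(k+1)}/k.$$
Choose $k=\min\{r,\lceil1+\varepsilon\rceil\}$. Then $k\le2\min\{r,1+\varepsilon\}$, and either $k=r$ or the exponential factor is at least $e^{-2}$. This proves Theorem 3.2. ∎

## Appendix C: Supplementary Details for Record-Level Adjacency: The Exact Constant

### C.1 Water-Filling

**Lemma C.1 (Rate Allocation for Every Spectrum).** *Let $\lambda_1,\dots,\lambda_k>0$ sum to one, and let $b>0$. There are $t_j\ge0$ with*
$$\sum_jt_j\le b+t_*,\qquad\sum_j\lambda_j^2\phi(t_j)\le\Psi(b/k)/b.$$

*Proof.* Minimize the convex function $\sum_j\lambda_j^2\Gamma(t_j)$ subject to $t_j\ge0$ and $\sum_jt_j=b$. There is a multiplier $\mu>0$ such that each optimal $t_j$ attains $g(\lambda_j)$, where
$$g(\lambda)=\min_{t\ge0}\{\lambda^2\Gamma(t)+\mu t\}.$$
The optimal value is $\sum_jg(\lambda_j)-\mu b$.

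Put $\lambda_0=\sqrt{4\kappa\mu}$. For $\lambda\le\lambda_0$ we have $g(\lambda)=\lambda^2$. For $\lambda>\lambda_0$ the minimizer $t$ exceeds $t_*$, and $u=e^{-2t}<1/2$ solves $4\lambda^2u(1-u)=\mu$. Hence
$$g'(\lambda)=2\lambda\phi(t)=\sqrt\mu\,(2-u)\sqrt{u/(1-u)}.$$
This expression increases with $u$, and $u$ decreases with $\lambda$. So $g$ is concave on $[\lambda_0,\infty)$. Moreover $g'(\lambda_0+)=2\lambda_0\phi(t_*)<\lambda_0$.

Replacing $g$ by $\lambda_0\lambda$ on $[0,\lambda_0]$ therefore gives a concave function $\bar g\ge g$. With the real number $k'=\min\{k,1/\lambda_0\}$, Jensen's inequality gives
$$\sum_jg(\lambda_j)-\mu b\le k\bar g(1/k)-\mu b=k'g(1/k')-\mu b\le\frac{\Gamma(b/k')}{k'}\le\frac{\Psi(b/k)}b.$$
The second inequality takes $t=b/k'$ in the definition of $g$.

It remains to pass from $\Gamma$ to $\phi$. Every coordinate with $0<t_j<t_*$ has $\lambda_j=\lambda_0$, and $\Gamma$ is affine on $[0,t_*]$. Shift rate among these coordinates, without changing the objective, until at most one remains in $(0,t_*)$. Raise that one to $t_*$. Now $\Gamma(t_j)=\phi(t_j)$ for every $j$. ∎

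### C.2 Upper Bound in Theorem 3.3

Fix $\eta$, and let $\varepsilon$ be large in terms of $\eta$. Condition on $\Pi$ and put $\Sigma=\frac1n\sum_ix_ix_i^\top$. All estimates are uniform in the $x_i$.

*Step (i): The first round.* The vectors $w_i,w_i'$ are independent with mean $x_i$. Their expected squared norms are at most $1+15k/\lfloor\eta\varepsilon\rfloor\le C_\eta$. Projection is nonexpansive, so $\xi=\|\widetilde\Sigma-\Sigma\|_F$ satisfies
$$\mathbb E\xi^2\le C_\eta/n=o(1/\varepsilon).\tag{1}$$
Since $\widetilde\Sigma\preceq\Lambda$ and $\lambda_j\ge\eta/k$, we have $\operatorname{tr}(A\Lambda^{-1}\Sigma)\le\operatorname{tr}A+k^{3/2}\xi/\eta$. Therefore
$$\frac1n\sum_i\theta_i\le\bar\theta:=1+\eta+C_\eta\sqrt\varepsilon\,\xi,\qquad\zeta:=\|\Sigma-\Lambda\|_F\le\xi+\frac\eta{\sqrt k}.\tag{2}$$

*Step (ii): Replacement is rare.* Condition on the first round. We have $x_i^\top A\Lambda^{-1}x_i\le k/\eta\le2\varepsilon/\eta^2$, so $\theta_i\le T\eta$ and $Q\ge Q_{\theta_i}/T$. Write $y_i=Ax_i+(\theta_iN)^{1/2}z$ with $z$ standard Gaussian, and put $\nu_j=x_{ij}\sqrt{a_j/(\theta_i\lambda_j)}$. Comparing the Gaussian densities gives
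$$\log\frac{dP_i}{dQ_{\theta_i}}(y_i)=\sum_jt_j+\frac{\|\nu\|^2-\operatorname{tr}A}2+\frac12\sum_ja_j(1-z_j^2)+\sum_j\nu_j\sqrt{1-a_j}\,z_j.$$
The choice of $\theta_i$ ensures $\|\nu\|^2\le\operatorname{tr}A+\eta\varepsilon$. The first two terms thus total at most $(1-\frac72\eta)\varepsilon+t_*$. For the threshold in Step 5 to be crossed, one of the last two sums must exceed $\eta\varepsilon/6$.

Now $\operatorname{tr}A\le2\sum_jt_j\le2\varepsilon$, and $\mathbb Ee^{v(1-z_j^2)}\le e^{v^2}$ for $v\ge0$. So each of those sums has a sub-Gaussian upper tail with variance proxy at most $3\varepsilon$. A given message is replaced with probability at most $\varepsilon^{-2}+2e^{-c\eta^2\varepsilon}$. Clipped entries have squared error at most $4$, so replacements contribute $o(n^2/\varepsilon)$ to the risk.

*Step (iii): Error without replacement.* Put $H=I-A^2$. For $i\ne j$, the Gaussian draws satisfy
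$$\mathbb E(\langle y_i,y_j\rangle-\langle x_i,x_j\rangle)^2=(x_i^\top Hx_j)^2+\theta_j\,x_i^\top ANAx_i+\theta_i\,x_j^\top ANAx_j+\theta_i\theta_j\|N\|_F^2.$$
The right side is nonnegative for $i=j$ as well. Summing over all pairs and dividing by $n^2$ bounds the normalized error by
$$\|H^{1/2}\Sigma H^{1/2}\|_F^2+2\bar\theta\operatorname{tr}(ANA\Sigma)+\bar\theta^2\|N\|_F^2.\tag{3}$$
Let $D_1,D_2,D_3$ be these three terms with $\Sigma$ replaced by $\Lambda$ and $\bar\theta$ by $1$. Their sum is
$$D=\sum_j\lambda_j^2\big[(1-a_j^2)^2+2a_j^3(1-a_j)+a_j^2(1-a_j)^2\big]=\sum_j\lambda_j^2(1-a_j^2)=\sum_j\lambda_j^2\phi(t_j).$$
Lemma C.1 and $k\le d$ give $D\le(1+\eta)^2\Psi(b/d)/b$. Since $\bar\theta\ge1$, expression (3) is at most
$$(\sqrt{D_1}+\zeta)^2+\bar\theta\,(D_2+2\zeta\sqrt{D_3})+\bar\theta^2D_3\le(\bar\theta\sqrt D+2\zeta)^2.$$

*Step (iv): Conclusion.* Average over the first round using (1) and (2). The random projection, if used, has mean squared error at most $12\eta/\varepsilon$ per entry. Clipping and the final projection do not increase the error. Minkowski's inequality gives
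$$\limsup\sqrt{\frac{\varepsilon\mathcal R_{\mathsf R}}{n^2}}\le(1+\eta)^2\sqrt{\frac{\Psi((1-4\eta)\rho)}{1-4\eta}}+2\eta\sqrt{\max\{\rho,\eta\}}+\sqrt{12\eta}.$$
The right side tends to $\sqrt{\Psi(\rho)}$ as $\eta\to0$. ∎

### C.3 Lower Bound in Theorem 3.3

**Lemma C.2 (Information in a Private Release).** *Let $X_1,\dots,X_n$ be independent, each taking at most $J$ values. If $Y$ is $(\varepsilon,\delta)$-DP under replacement of one $X_i$, then $I(X;Y)\le n(\varepsilon+\delta\log J+1)$.*

*Proof.* Independence gives $I(X;Y)\le\sum_iI(X_i;Y\mid X_{-i})$. Fix $X_{-i}$. Let $P_x$ be the law of $Y$ when $X_i=x$, and let $Q$ be one of these laws.

Write $P_x=\min\{P_x,e^\varepsilon Q\}+\delta_xR_x$, where $R_x$ is a probability measure and $\delta_x\le\delta$. Choose a probability measure $\bar Q\ge\frac12Q+\frac1{2J}\sum_xR_x$. The log-sum inequality gives
$$\mathrm{KL}(P_x\|\bar Q)\le(1-\delta_x)\log(2e^\varepsilon)+\delta_x\log(2J)\le\varepsilon+\delta\log J+1.$$
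The conditional mutual information is at most the average of these divergences. ∎

**Lemma C.3 (Rate-Distortion Bound for a Random Projector).** *Let $G\in\mathbb R^{n\times k}$ be standard Gaussian with $k/n\to0$, and put $V=G(G^\top G)^{-1/2}$. Fix $t>0$. If a random matrix $Y$ satisfies $I(G;Y)\le(t+o(1))nk$, then*
$$\mathbb E\|Y-VV^\top\|_F^2\ge(\Gamma(t)-o(1))\,k.$$

*Proof.* We may symmetrize $Y$. Put $q=\lceil\sqrt{nk}\rceil$, so that $k/q\to0$ and $q/n\to0$. Let $P$ project onto $q$ eigenvectors of $Y$ whose eigenvalues are largest in absolute value. Then $\|Y-PYP\|_{\rm op}\le\|Y\|_F/\sqrt q$. With $B=V^\top PV$, this gives
$$\langle Y,VV^\top\rangle\le\|Y\|_F\big(\|B\|_F+k/\sqrt q\big).$$
Write the eigenvalues of $B$ as $1-e^{-2t_j}$, with $t_j\in[0,\infty]$. Minimizing over $\|Y\|_F$ and using $\|B\|_F\le\sqrt k$, we get
$$\|Y-VV^\top\|_F^2\ge k-\big(\|B\|_F+k/\sqrt q\big)^2\ge\sum_j\phi(t_j)-3k\sqrt{k/q}.$$
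By Lemma 2.2 and Jensen's inequality, it suffices to prove $\mathbb E\sum_jt_j\le(t+o(1))k$.

First let $P$ be a fixed projector of rank $q$. Since $V$ is independent of $G^\top G$, the two factors in
$$\det(G^\top(I-P)G)=\det(I-B)\det(G^\top G)$$
are independent. Put $w=\lfloor(n-2q-k)/2\rfloor$. Bartlett's decomposition and the identity $\mathbb E(\chi^2_\nu)^{-w}=\prod_{l=1}^w(\nu-2l)^{-1}$ give
$$\mathbb E\det(I-B)^{-w}=\prod_{j=0}^{k-1}\prod_{l=1}^w\Big(1+\frac q{n-q-j-2l}\Big)\le(n/q)^{qk}=e^{o(nk)}.$$
The inequality holds because, for each $j$, the denominators are distinct integers in $(q,n]$.

For the actual $P$, which is a function of $Y$, the Donsker–Varadhan inequality now gives
$$2w\,\mathbb E\sum_jt_j=\mathbb E\log\det(I-B)^{-w}\le I(G;Y)+o(nk).$$
Since $2w=(1-o(1))n$, the claim follows. ∎

*Proof of the lower bound.* Fix $t>\rho$ and $\eta>0$, and put $k=\lfloor\varepsilon/t\rfloor$. Then $k\to\infty$, $k/n\to0$, and eventually $k\le d$.

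Choose a function $\psi$ that is odd almost everywhere and takes finitely many values, all nonzero, such that $\mathbb E\psi(g)^2=1$ and $\mathbb E(\psi(g)-g)^2\le\eta^2$ for $g\sim\mathcal N(0,1)$. Let $g_i$ be the rows of $G$ from Lemma C.3. Apply $\psi$ entrywise to get $x_i=\psi(g_i)$, and give the mechanism the rows $e_i=x_i/\|x_i\|$.

For $i\ne j$, independence of the coordinates gives $\mathbb E(\langle x_i,x_j\rangle-\langle g_i,g_j\rangle)^2\le4\eta^2k$. The factor $k/(\|x_i\|\|x_j\|)$ is bounded and tends to one in probability, while $\langle x_i,x_j\rangle/\sqrt k$ has bounded fourth moment. So $\mathbb E(kS_{ij}-\langle x_i,x_j\rangle)^2=o(k)$. On the diagonal, $\mathbb E(k-\|g_i\|^2)^2=2k$. Finally,
$$\mathbb E\|GG^\top-nVV^\top\|_F^2=\mathbb E\|G^\top G-nI_k\|_F^2=nk(k+1)=o(n^2k).$$
Together these give $\mathbb E\|\frac knS-VV^\top\|_F^2\le(4\eta^2+o(1))k$.

Let $\widehat S$ be any $(\varepsilon,\delta)$-DP release. It depends on $G$ only through the $x_i$, each of which takes at most $e^{C_\eta k}$ values. Since $\delta\to0$, Lemma C.2 gives $I(G;\widehat S)\le(t+o(1))nk$. Lemma C.3 for $Y=\frac kn\widehat S$ and Minkowski's inequality yield
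$$\frac kn\sqrt{\mathcal R_{\mathsf R}}\ge\big(\sqrt{\Gamma(t)}-2\eta-o(1)\big)\sqrt k.$$
Letting $\eta\to0$ gives $\liminf\varepsilon\mathcal R_{\mathsf R}/n^2\ge t\Gamma(t)$. The supremum over $t>\rho$ is $\Psi(\rho)$. This proves Theorem 3.3. ∎

## Appendix D: Supplementary Details for Output-Space Adjacency

### D.1 Upper Bounds in Theorem 3.5

The output $I_n$ has risk at most $n^2$.

*Perturb-and-project.* For $\varepsilon\le1$ and $\delta>0$, adding a matrix $W$ of independent $\mathcal N(0,\sigma^2)$ entries with $\sigma^2=2s^2L$ is $(\varepsilon,\delta)$-DP [20, Theorem A.1]. Let $D=\operatorname{proj}_{\mathcal C_{\rm coll}}(S+W)-S$. The variational inequality for projections gives
$$\|D\|_F^2\le\langle W,D\rangle\le\|W\|_{\rm op}\|D\|_*.$$
Clearly $\|D\|_*\le2n$. The quadratic form of $D$ is nonnegative on $\ker S$, so $D$ has at most $\operatorname{rank}S$ negative eigenvalues. Since $\operatorname{tr}D=0$, their absolute values sum to $\|D\|_*/2$. Hence $\|D\|_*\le2\sqrt{\operatorname{rank}S}\,\|D\|_F$. It follows that, for every $S\in\mathcal C_{\rm coll}$,
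$$\mathbb E\|D\|_F^2\le C\min\{n^{3/2}\sigma,\ n\sigma^2\operatorname{rank}S\}.\tag{4}$$
This gives the second and third terms.

*Exponential mechanism.* Fix $1\le k\le r$ and put $\gamma=nks$. Let $\mathcal A$ be a maximal $\gamma$-separated subset of the $n\times n$ matrices with rank at most $k$ and Frobenius norm at most $n$. Output $A\in\mathcal A$ with probability proportional to $\exp(-\|A-S\|_F/(2s))$. The score has sensitivity $\Delta$, so this is $(\varepsilon,0)$-DP.

Let $A_0\in\mathcal A$ be nearest to $S$, at distance $b$. Since $S$ is PSD with trace $n$, its best rank-$k$ approximation has error at most $n/\sqrt k$. So $b\le\gamma+n/\sqrt k$, and $b\le\gamma$ if $k=r$.

The $n\times n$ matrices of rank at most $j$ and unit Frobenius norm have a $v$-net of size at most $(9/v)^{(2n+1)j}$ [21, Lemma 3.1]. Apply this with $j=2k$ and discretize the radius. For $u\ge1$, it shows that at most $(Cu)^{Cnk}$ points of $\mathcal A$ lie within $u\gamma$ of $A_0$.

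A point with $\|A-A_0\|_F\ge4b$ has probability at most $\exp(-\|A-A_0\|_F/(4s))$, by comparison with the weight of $A_0$. Summing over shells gives
$$\mathbb E\|A-A_0\|_F^2\le16b^2+\gamma^2\sum_{u\ge1}(u+1)^2\min\big\{1,(Cu)^{Cnk}e^{-unk/4}\big\}\le16b^2+C\gamma^2.$$
Taking $k=r$ gives the fifth term. For $s\le1$, taking $k=\min\{r,\lceil s^{-2/3}\rceil\}$ gives the fourth. For $s>1$ the fourth term exceeds the first. ∎

### D.2 Lower Bound in Theorem 3.5

**Lemma D.1 (Tracing by a Small Rotation).** *Let $m\ge1200$ and $1\le\ell\le m/36$. Let $M:\mathbb R^m\to\mathbb R^m$ be $(\ell,1/10)$-DP between inputs at distance at most $30\sqrt\ell$. Then $\mathbb E\|M(X)-X\|^2\ge m/100$ for $X\sim\mathcal N(0,I_m)$.*

*Proof.* Suppose not. Put $U(x)=M(x)/\|M(x)\|$, taking a fixed unit vector when $M(x)=0$. Then $\langle U(X),X\rangle\ge\|X\|-2\|M(X)-X\|$. By Markov's and Chebyshev's inequalities, with probability at least $0.7$ we have both $\|M(X)-X\|\le0.2\sqrt m$ and $\|X\|\ge0.9\sqrt m$. On this event $\langle U(X),X\rangle\ge\sqrt m/2$.

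Let $Z$ be an independent standard Gaussian vector. Choose $\theta\in(0,\pi/2]$ with $\sin\theta=6\sqrt{\ell/m}$, and put
$$X'=X\cos\theta+Z\sin\theta,\qquad Z'=Z\cos\theta-X\sin\theta.$$
These are again independent standard Gaussians, and
$$\langle U(X'),Z\rangle=\sin\theta\,\langle U(X'),X'\rangle+\cos\theta\,\langle U(X'),Z'\rangle.$$
The last inner product is standard normal and independent of $(X',U(X'))$. So $\Pr[\langle U(X'),Z\rangle\ge3\sqrt\ell]\ge0.35$. In contrast, $\langle U(X),Z\rangle$ is standard normal, so it exceeds $3\sqrt\ell$ with probability at most $e^{-9\ell/2}$.

Finally, $\mathbb E\|X-X'\|^2=2m(1-\cos\theta)\le72\ell$, so $\|X-X'\|>30\sqrt\ell$ has probability at most $0.08$. Applying DP conditionally on $(X,Z)$ gives $0.35\le e^{-7\ell/2}+0.1+0.08$, which is false. ∎

*Embedding into Gram matrices.* Fix an integer $1\le k\le r/2$. Put $p=\lfloor n/(2k)\rfloor$, $N=pk\in[n/4,n/2]$ and $m=Nk\ge1200$. Let $H\in\mathbb R^{N\times k}$ consist of $p$ stacked copies of $I_k$. Let $\mathcal K$ be the closed convex set of matrices $V\in\mathbb R^{N\times k}$ with $\|V\|_{\rm op}\le\sqrt p$ and all row norms $\|v_i\|\le1/2$. For $V\in\mathcal K$, define
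$$E(V)=\begin{pmatrix}H&0\\V&\operatorname{diag}\big(\sqrt{1-\|v_i\|^2}\big)H\end{pmatrix},$$
and append $n-2N<2k$ distinct standard basis vectors of $\mathbb R^{2k}$ as further rows.

All rows are unit vectors, and $\|E(V)\|_{\rm op}^2\le3p+1\le4p$. Also $\|E(V)-E(V')\|_F\le\sqrt2\|V-V'\|_F$. Hence $S(V)=E(V)E(V)^\top$ satisfies
$$\|S(V)-S(V')\|_F\le6\sqrt p\,\|V-V'\|_F.$$
The $(2,1)$ block of $S(V)$ is $VH^\top$, and $H^\top H=pI_k$. From any release $\widehat S$ we therefore obtain $\widehat V=\widehat S_{21}H/p$ with
$$\|\widehat V-V\|_F\le\|\widehat S-S(V)\|_F/\sqrt p.$$

*Reduction.* Set
$$\ell=\min\Big\{\frac L4,\frac m{36}\Big\}\ge1,\qquad\tau=\min\Big\{\frac{c_1}{\sqrt k},\ \frac{s\sqrt\ell}{360\sqrt p}\Big\},$$
where $c_1$ is a small absolute constant fixed below. Identify $\mathbb R^m$ with $\mathbb R^{N\times k}$. Given a private mechanism, define $M(x)=\widehat V/\tau$ by running it on $E(\operatorname{proj}_{\mathcal K}(\tau x))$.

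Split a segment of length at most $30\sqrt\ell$ into $\lfloor\ell/\varepsilon\rfloor\ge\ell/(2\varepsilon)$ equal pieces. Along each piece the Gram matrix moves by at most $360\,\tau\varepsilon\sqrt{p/\ell}\le\Delta$. By group privacy, $M$ is $(\ell,\delta e^\ell/\varepsilon)$-DP between the endpoints. Since $\delta e^\ell/\varepsilon\le(2\delta)^{1/4}\sqrt\delta/\varepsilon\le1/10$, Lemma D.1 applies.

Next we bound the effect of projecting onto $\mathcal K$. For a standard Gaussian $X$ with rows $x_i$, zero out every row of norm greater than $\sqrt k/(2c_1)$. Zero out the whole matrix if $\|X\|_{\rm op}>\sqrt N/c_1$. The result $X^\circ$ satisfies $\tau X^\circ\in\mathcal K$, and
$$\mathbb E\|X-X^\circ\|_F^2\le\frac{4c_1^2N}k\,\mathbb E\|x_1\|^4+\frac{c_1^2k}N\,\mathbb E\|X\|_{\rm op}^4\le Cc_1^2m.$$
Choose $c_1$ so that this is at most $m/400$. Then $\mathbb E\|\operatorname{proj}_{\mathcal K}(\tau X)/\tau-X\|_F^2\le m/400$. Lemma D.1 and Minkowski's inequality give
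$$\frac{\sqrt m}{10}\le\frac{\sqrt{\mathcal R_{\mathsf O}}}{\tau\sqrt p}+\frac{\sqrt m}{20}.$$
Consequently,
$$\mathcal R_{\mathsf O}\ge\frac{\tau^2pm}{400}\ge c\min\Big\{\frac{n^2}k,\ nks^2L,\ n^2k^2s^2\Big\}.$$

*Choice of rank.* Let $B\le n^2$ be the five-term minimum in Theorem 3.5, and take $k=\min\{\lfloor r/2\rfloor,\lceil n^2/B\rceil\}$. Then $n^2/k\ge B/2$. If $k=\lfloor r/2\rfloor\ge r/3$, the other two terms are at least $B/9$. Otherwise $k\ge n^2/B$, and they are at least $n^3s^2L/B\ge B$ and $n^6s^2/B^2\ge B$, respectively. This proves Theorem 3.5. ∎

### D.3 Proof of Corollary 3.4

Take two record-level neighbors with $\|S-S'\|_F^2=8(n-1)$. The half-space $\{Y:\langle Y-S,S-S'\rangle\ge0\}$ has probability $1/2$ under $S+W$. Under $S'+W$ it has probability at most $\frac12e^{-4(n-1)/\sigma^2}$. Privacy with $\delta\le1/4$ therefore forces
$$\sigma^2\ge\frac{4(n-1)}{\varepsilon+\log2}.\tag{5}$$

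Every post-processing of $S+W$ is also $(1,1/100)$-DP under (O), with $\Delta=\sigma/\sqrt{2\log200}$. Apply Theorem 3.5 with these parameters. Its last two terms can be dropped, because $n^2s^{2/3}\ge\min\{n^2,n^{3/2}s\}$ and $n^2r^2s^2\ge nrs^2$. The worst-case risk is thus at least $c\min\{n^2,\ n^{3/2}\sigma,\ nr\sigma^2\}$. Substituting (5) completes the proof. ∎
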